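# A Short Proof and a Correction of the Stability Bound for Resolving Pulses of Unknown Shape from Compressive Fourier Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the error bound of Kalra and Lee for locating $S$ pulses of a common unknown shape by ESPRIT from noisy Fourier samples taken in random pairs. We give a short proof based on one application of Weyl's inequality, one least-squares identity, and standard concentration bounds. Under their hypotheses, it yields their bound on the matching distance whenever that bound is below a fixed fraction of the minimum separation. In all cases it yields the same bound multiplied by $\ln(2S)$. Some such qualification is unavoidable: an example with Dirac pulses shows that the theorem as originally stated, with an absolute constant, fails by a factor of order at least $\sqrt{\ln S}$.**

***Index Terms*—ESPRIT, blind deconvolution, random sampling, matching distance, eigenvalue perturbation**

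## I. Introduction

We study the localization of overlapping pulses from several noisy snapshots of their Fourier transform when the pulse shape is unknown. Closely spaced pulses call for a wide band of frequencies, and sampling all of it is expensive. Kalra and Lee [1] proposed to keep only a few random pairs of adjacent frequencies, called doublets, and to apply ESPRIT [3] to them. Their main result, [1, Theorem IV.1], bounds the matching distance between the true and estimated locations by a noise term plus a pulse-shape term.

Bresler and Delaney [4] had shown that ESPRIT is exact if there is no noise and the pulse spectrum is constant on each doublet. For Dirac pulses on a full grid, non-asymptotic bounds appear in [5], [6]. The argument for the theorem of [1] is given in its extended version [2]. It aligns two orthonormal bases, compares three ESPRIT matrices using a perturbation bound from [5], and applies the Bauer–Fike theorem [7]. It also needs estimates for the principal subspace and for Vandermonde matrices.

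The work closest to ours in method is that of Huang and Liu [8], who treat Dirac pulses on a full grid. They use the projection of the true steering matrix as a basis of the estimated subspace, in which the ESPRIT matrix is a perturbed diagonal matrix. A related identity appears in [9]. Their Gaussian bound passes through Frobenius norms and a trace inequality, and it carries a factor $(2S-1)\sqrt S$.

Our aim is a short proof of the bound in [1]. We adopt the basis of [8] and control it in the spectral norm directly by Weyl's inequality. This step is a Hermitian form of the familiar projection bound for a truncated SVD (see [10]). No basis alignment, subspace angle, or pseudoinverse perturbation bound is needed. The Fourier matrix is handled by a triangular window, in the manner of Ingham [11]. Beyond textbook linear algebra, the upper bounds use only the matrix Chernoff inequality and the standard bound on Gaussian singular values.

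The paper makes two contributions. First, under the hypotheses of [1], we prove its bound when that bound is below a fixed fraction of the minimum separation, and we prove it with an extra factor $\ln(2S)$ in general. Second, we show that the unrestricted statement, with no extra factor, is false. The gap in [2, Appendix A] is that the Bauer–Fike theorem places each perturbed eigenvalue near some true eigenvalue, but does not match them one to one. The logarithmic matching argument, and the phenomenon behind our counterexample, are due to Kahan [12], [13].

## II. Notation

We write $\|A\|$, $A^\dagger$, $\kappa(A)$, and $\sigma_k(A)$ for the spectral norm, pseudoinverse, condition number, and $k$-th largest singular value of $A$. For Hermitian $A$, $\lambda_k(A)$ is the $k$-th largest eigenvalue, and $\preceq$ is the semidefinite order. The imaginary unit is $\mathrm j$, and $|x|_{\mathbb T}$ is the distance from $x$ to the nearest integer. We put $a\vee b=\max(a,b)$ and $a_+=a\vee0$. As in [2], $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

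## III. Perturbation Analysis of ESPRIT by Projection

Let $\mathcal T=\{\tau_k\}_{k=1}^S\subset[0,T)$ be distinct locations, and let $G(\omega)$ be the Fourier transform of the pulse. Measurements are taken on a finite set $\Omega=\Omega_1\cup\Omega_2$, where $\Omega_2=\Omega_1+\frac1{2T}$. The data from $L$ snapshots are

$$\widehat Y=Y+Z,\qquad Y=AX,\qquad A=\operatorname{diag}(G(\omega))_{\omega\in\Omega}\,\Phi,\qquad \Phi_{\omega,k}=e^{-\mathrm j2\pi\tau_k\omega}.$$

Here $X\in\mathbb C^{S\times L}$ holds the amplitudes and $Z$ is noise. A subscript $i\in\{1,2\}$ on a matrix selects the rows indexed by $\Omega_i$, in increasing order. Thus

$$\Phi_2=\Phi_1D,\qquad D=\operatorname{diag}(z_1,\dots,z_S),\qquad z_k=e^{-\mathrm j\pi\tau_k/T}.$$

ESPRIT forms a matrix $\widehat U$ of $S$ leading orthonormal eigenvectors of $\widehat Y\widehat Y^{\mathsf H}$. It computes the eigenvalues $\widehat z_k$ of $\widehat U_1^\dagger\widehat U_2$ and returns $\widehat{\mathcal T}=\{\widehat\tau_k\}_{k=1}^S$, where

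$$\widehat\tau_k=-\frac T\pi\arg\widehat z_k. \tag{1}$$

The matching distance and the minimum separation are

$$\operatorname{md}(\mathcal T,\widehat{\mathcal T})=\min_{p}\max_k|\tau_k-\widehat\tau_{p(k)}|,\qquad \Delta=\min_{k\ne l}\left|\frac{\tau_k-\tau_l}{T}\right|_{\mathbb T},$$

where $p$ runs over permutations, and $\Delta=1$ if $S=1$.

We fix two conventions that [1] leaves implicit. The separation is measured in units of $T$, since $1/\Delta$ is compared with a number of samples. The argument in (1) lies in $(-3\pi/2,\pi/2]$, with $\arg0=0$, so that the branch cut stays away from every $z_k$.

**Proposition III.1.** *Suppose that $a:=\sigma_S(A_1)>0$ and that $X$ has rank $S$. For any real $\mu$, put*

$$N=\widehat Y\widehat Y^{\mathsf H}-YY^{\mathsf H}-\mu I,\qquad \eta=\frac{8\|N\|}{a^2\sigma_S^2(X)}+\frac{2\|A_2-A_1D\|}{a}. \tag{2}$$

*Then the following hold.*

*(a) Every $\widehat\tau_k$ is within $6T\eta$ of a true location.*

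*(b) If $\eta<\Delta$, then $\operatorname{md}(\mathcal T,\widehat{\mathcal T})\le6T\eta$.*

*(c) In all cases, $\operatorname{md}(\mathcal T,\widehat{\mathcal T})\le27\,T\eta\,\lceil\log_2(2S)\rceil$.*

The proof is in Appendix A. The first term of $\eta$ measures the noise, and the free shift $\mu$ removes the mean contribution of white noise. The second term measures how much the pulse spectrum varies within a doublet.

## IV. Error Bound for Random-Doublet Subarrays

Let $\widetilde\Omega=\{l/(2T):l=0,\dots,2\widetilde M-1\}$ and $0<M\le\widetilde M$. Take independent Bernoulli variables $\beta_0,\dots,\beta_{\widetilde M-1}$ of mean $M/\widetilde M$, and set $\Omega_1=\{m/T:\beta_m=1\}$. Given $\Omega$, the entries of $Z$ are independent centered Gaussians of variance $\sigma^2$, either real or circular complex. The matrix $X$ is fixed and has rank $S$, and $R_X=XX^{\mathsf H}/L$.

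Let $\widetilde G_{\min}>0$ and $\widetilde G_{\max}$ be the extreme values of $|G|$ on $\widetilde\Omega$, and define

$$\widetilde\rho=\frac{\widetilde G_{\max}}{\widetilde G_{\min}},\qquad \nu=\frac{\sigma}{\widetilde G_{\min}\sqrt{L\lambda_S(R_X)}},\qquad \delta=\max_{\omega\in\widetilde\Omega}\frac{|G(\omega+\frac1{2T})-G(\omega)|}{\widetilde G_{\min}}.$$

In this notation, the hypotheses of [1, Theorem IV.1] are

$$\widetilde M>S\vee3\Big(\frac1\Delta+1\Big),\quad M\ge C_1S\ln M,\quad L\ge S,\quad C_2\widetilde\rho^{\,2}\nu^2\Big(\widetilde\rho^{\,2}\kappa(R_X)\vee\frac{\nu^2L}{M}\Big)\le1. \tag{3}$$

Its assertion is that, for suitable absolute constants $C_1,C_2,c_3>0$, with probability at least $1-5e^{-c_3M}-M^{-1}$,

$$\operatorname{md}(\mathcal T,\widehat{\mathcal T})\lesssim\mathcal B:=T\widetilde\rho^{\,3}\nu\Big(\widetilde\rho\,\kappa^{1/2}(R_X)\vee\nu\sqrt{L/M}\Big)+2T\widetilde\rho^{\,2}\delta. \tag{4}$$

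We work with the quantity

$$\varepsilon:=\widetilde\rho\,\kappa^{1/2}(R_X)\,\nu+\nu^2\sqrt{L/M}+\delta,\qquad\text{which satisfies}\qquad T\varepsilon\le2\mathcal B/\widetilde\rho^{\,2}. \tag{5}$$

**Theorem IV.1.** *There is an absolute constant $c>0$ with the following property. In the model above, suppose that $\widetilde M\ge3/\Delta$ and $M\ge64\,S\ln M$. Then the following hold together with probability at least $1-4e^{-M/2}-M^{-1}$.*

*(a) $\max_l\min_k|\widehat\tau_l-\tau_k|\lesssim T\varepsilon$.*

*(b) If $\varepsilon\le c\Delta$, then $\operatorname{md}(\mathcal T,\widehat{\mathcal T})\lesssim T\varepsilon$.*

*(c) In all cases, $\operatorname{md}(\mathcal T,\widehat{\mathcal T})\lesssim T\varepsilon\ln(2S)$.*

*Remark IV.2.* The hypotheses (3) with $C_1=64$ imply ours, and our probability is at least the stated one with $c_3=1/2$. By (5), part (b) gives (4) unchanged whenever $\mathcal B\le cT\Delta/2$. Up to the constant, this is the whole range in which (4) certifies that the pulses are resolved. Part (c) gives (4) throughout the range (3) with the extra factor $\ln(2S)$. Part (a) is the conclusion that the Bauer–Fike theorem supports. All three parts save a factor $\widetilde\rho^{\,2}$, and none needs the last condition in (3).

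The proof is in Appendix B. It consists of showing that $\eta\lesssim\varepsilon$ when $\varepsilon\le1$.

## V. A Counterexample to the Unrestricted Bound

The next result shows that the condition in (b) and the factor in (c) cannot both be dropped.

**Proposition V.1.** *Let $T=\sigma=1$, $G\equiv1$, and $L=S$. For every sufficiently large $S$ there are distinct locations and an invertible $X$ such that*

$$\kappa(R_X)\le5,\qquad \nu^2\lesssim\frac1{\ln S},\qquad \mathbb P\Big(\operatorname{md}(\mathcal T,\widehat{\mathcal T})\ge\frac14\Big)\to1$$

*as $M\to\infty$, for any choice of $\widetilde M\ge M$.*

The proof is in Appendix C. Whatever $C_1$ and $C_2$ are, these instances satisfy (3) if we take first $S$ and then $M$ large. They have $\delta=0$ and $\mathcal B\lesssim(\ln S)^{-1/2}$. Hence the constant in (4) must grow at least like $\sqrt{\ln S}$.

The failure does not depend on the conventions of Section III. Here $T=1$, and the computed eigenvalues lie near $-\mathrm j$, where our argument agrees with the principal one.

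## VI. Conclusion

Projecting the true steering matrix onto the estimated subspace reduces the analysis of random-doublet ESPRIT to Weyl's inequality and a least-squares identity. This proves the bound of [1] when it is below a fixed fraction of the separation, and up to a factor $\ln(2S)$ otherwise. A factor of order $\sqrt{\ln S}$ is necessary in general. We have not determined the optimal factor between these two.

## Appendix

### A. Proof of Proposition III.1

All estimates lie in $[-T/2,3T/2)$, so $|\widehat\tau_l-\tau_k|\le3T/2$ for all $k,l$. This proves the proposition when $\eta>1/4$. From now on assume $\eta\le1/4$.

We also have, for all $k,l$,

$$|\widehat\tau_l-\tau_k|\le3T\,|\widehat z_l-z_k|. \tag{6}$$

Indeed, let $d=|\widehat z_l-z_k|$. If $d\ge1/2$, use the bound $3T/2$. Otherwise the disc of radius $d$ about $z_k$ misses the branch cut, and the two arguments differ by at most $\arcsin d\le\pi d/2$.

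*Step 1: The ESPRIT matrix is similar to $D+E$ with $\|E\|\le\eta$.* Put $P=\widehat U\widehat U^{\mathsf H}$ and $\widehat A=PA$. The columns of $\widehat U$ are $S$ leading eigenvectors of $YY^{\mathsf H}+N$. Since $YY^{\mathsf H}$ is positive semidefinite of rank $S$, Weyl's inequality shows that the remaining eigenvalues have modulus at most $\|N\|$. Thus $\|(I-P)(YY^{\mathsf H}+N)\|\le\|N\|$, and so

$$\|(A-\widehat A)\,XX^{\mathsf H}A^{\mathsf H}\|=\|(I-P)YY^{\mathsf H}\|\le2\|N\|.$$

The matrix $XX^{\mathsf H}A^{\mathsf H}$ has $S$ rows, and its $S$-th singular value is at least $a\sigma_S^2(X)$. Therefore

$$\|A-\widehat A\|\le\frac{2\|N\|}{a\sigma_S^2(X)}\le\frac a2. \tag{7}$$

In particular $\sigma_S(\widehat A_1)\ge a/2$. Since $\widehat A=\widehat UR$ with $R=\widehat U^{\mathsf H}A$, it follows that $R$ is invertible and $\widehat U_1$ has full column rank. Hence

$$R^{-1}\widehat U_1^\dagger\widehat U_2R=\widehat A_1^\dagger\widehat A_2=D+E,\qquad E=\widehat A_1^\dagger(\widehat A_2-\widehat A_1D). \tag{8}$$

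By (7),

$$\|E\|\le\frac2a\left(2\|A-\widehat A\|+\|A_2-A_1D\|\right)\le\eta.$$

*Step 2: Parts (a) and (b).* Let $0\le t\le1$, and suppose $(D+tE)v=zv$ for a unit vector $v$. Then $\min_k|z-z_k|\le\|(zI-D)v\|\le\eta$. With $t=1$ and (6), this proves (a).

For $k\ne l$ we have $|z_k-z_l|=2\sin\frac{\pi|\tau_k-\tau_l|}{2T}\ge2\Delta$. If $\eta<\Delta$, the closed discs of radius $\eta$ about the $z_k$ are therefore disjoint. Each contains exactly one eigenvalue at $t=0$, and by continuity also at $t=1$. With (6), this proves (b).

*Step 3: Part (c).* We map the circle to a line and reproduce the argument of Kahan [12], [13]. Set

$$H=(D-\mathrm jI)^{-1}-\tfrac{\mathrm j}2I,\qquad \widehat H=(D+E-\mathrm jI)^{-1}-\tfrac{\mathrm j}2I.$$

Since $|z_k-\mathrm j|\ge\sqrt2$ and $\eta\le1/4$, both inverses exist and have norm at most $1$. Hence $\|\widehat H-H\|\le\eta$. Also $\operatorname{Im}(z_k-\mathrm j)^{-1}=1/2$, so $H$ is Hermitian and $\|\widehat H-\widehat H^{\mathsf H}\|\le2\eta$.

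Pass to an orthonormal basis in which $\widehat H=\Lambda+K$, with $\Lambda$ diagonal and $K$ strictly upper triangular. Then $\|\operatorname{Im}\Lambda\|\le\eta$, and $K$ is the strictly upper triangular part of $\widehat H-\widehat H^{\mathsf H}$.

Bisect the index set repeatedly, collecting at each level the upper right block of every piece being split. This writes $K$ as a sum of $q=\lceil\log_2S\rceil$ matrices. Each consists of submatrices of $\widehat H-\widehat H^{\mathsf H}$ in disjoint rows and columns, so $\|K\|\le2q\eta$. Taking Hermitian parts gives

$$\|\operatorname{Re}\Lambda-H\|\le\|\Lambda-H\|\le(2q+1)\eta.$$

By Weyl's inequality and the bound on $\operatorname{Im}\Lambda$, the $\widehat z_k$ can be ordered so that

$$\left|(\widehat z_k-\mathrm j)^{-1}-(z_k-\mathrm j)^{-1}\right|\le(2q+2)\eta\qquad\text{for all }k.$$

Multiplying by $|\widehat z_k-\mathrm j|\,|z_k-\mathrm j|\le9/2$ and using (6) proves (c). ∎

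### B. Proof of Theorem IV.1

We may assume $M\ge3$, since otherwise the stated probability is negative. Then $M\ge64S$. We may also assume $\varepsilon\le1$, since every error is at most $3T/2$.

We use two standard facts.

* **Matrix Chernoff inequality** [14, Theorem 1.1]. Consider a sum of independent positive semidefinite $S\times S$ matrices, each of norm at most $b$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of its mean. Its spectrum lies in $[\mu_-/2,\,2\mu_+]$ except with probability at most $2Se^{-\mu_-/(8b)}$.
* **Gaussian singular values** [15, Corollary 5.35]. Let $W$ be a real $n\times\ell$ standard Gaussian matrix, and let $r=\sqrt n+t$ with $t\ge0$. Except with probability at most $2e^{-t^2/2}$, the square roots of the eigenvalues of $WW^\top$ lie in $[\sqrt\ell-r,\sqrt\ell+r]$. In that case $\|WW^\top-\ell I\|\le2r\sqrt\ell+r^2$.

*Step 1: Sampling.* Let $\phi_m=(e^{\mathrm j2\pi m\tau_k/T})_{k=1}^S$, so that $\Phi_1^{\mathsf H}\Phi_1=\sum_m\beta_m\phi_m\phi_m^{\mathsf H}$. Put $m_0=\lceil\widetilde M/2\rceil-1$. For an integer $n\ge\widetilde M/2$, consider

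$$F_n=\sum_{m\in\mathbb Z}\Big(1-\frac{|m-m_0|}{n}\Big)_+\phi_m\phi_m^{\mathsf H}.$$

Its diagonal entries equal $n$. With $\theta=(\tau_k-\tau_l)/T$, Fejér's formula shows that the off-diagonal entry $(k,l)$ has modulus

$$\frac{\sin^2(\pi n\theta)}{n\sin^2(\pi\theta)}\le\frac1{4n|\theta|_{\mathbb T}^2}.$$

Since $n\Delta\ge3/2$, these moduli sum in each row to at most $2\sum_{i\ge1}(4ni^2\Delta^2)^{-1}<n/2$. Gershgorin's theorem gives $\frac n2I\preceq F_n\preceq\frac{3n}2I$. Comparing weights,

$$\frac{\widetilde M}4I\preceq F_{\lceil\widetilde M/2\rceil}\preceq\sum_{m=0}^{\widetilde M-1}\phi_m\phi_m^{\mathsf H}\preceq2F_{\widetilde M}\preceq3\widetilde MI.$$

The matrix Chernoff inequality with $b=S$ now yields

$$\frac M8I\preceq\Phi_1^{\mathsf H}\Phi_1\preceq6MI, \tag{9}$$

except with probability at most $2Se^{-M/(32S)}\le2SM^{-2}\le M^{-1}$.

Condition on a sampling set satisfying (9). The diagonal of (9) gives $|\Omega|=2|\Omega_1|\le12M$. Since $\Phi_2=\Phi_1D$, we also obtain

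$$a\ge\widetilde G_{\min}\sqrt{M/8},\qquad \|Y\|\le\widetilde G_{\max}\sqrt{12M}\,\|X\|,\qquad \|A_2-A_1D\|\le\delta\,\widetilde G_{\min}\sqrt{6M}. \tag{10}$$

*Step 2: Noise.* Write $Z=\sigma JW$, where $W$ is real standard Gaussian with at most $24M$ rows. Here $J=I$ for real noise and $J=[I\ \ \mathrm jI]/\sqrt2$ for complex noise. In both cases $JJ^{\mathsf H}=I$.

Let the real matrix $V$ have orthonormal columns spanning the real and imaginary parts of the columns of $X^{\mathsf H}$. It has at most $2S\le M$ columns, $WV$ is standard Gaussian, and $Y^{\mathsf H}=VV^\top Y^{\mathsf H}$. Apply the Gaussian bound to $WV$ and to $W$ with $t=\sqrt M$. Except with probability at most $4e^{-M/2}$,

$$\|ZY^{\mathsf H}\|\lesssim\sigma\sqrt M\,\|Y\|,\qquad \|ZZ^{\mathsf H}-\sigma^2LI\|\lesssim\sigma^2(\sqrt{ML}+M). \tag{11}$$

Take $\mu=\sigma^2L$, so that $N=ZY^{\mathsf H}+YZ^{\mathsf H}+ZZ^{\mathsf H}-\sigma^2LI$. Substitute (10) and (11) into (2), using $\sigma_k^2(X)=L\lambda_k(R_X)$. This gives

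$$\eta\lesssim\widetilde\rho\,\kappa^{1/2}(R_X)\,\nu+\nu^2\sqrt{L/M}+\nu^2+\delta=\varepsilon+\nu^2\le2\varepsilon,$$

because $\nu\le\varepsilon\le1$. Choose $c$ so small that $\varepsilon\le c\Delta$ forces $\eta<\Delta$. Proposition III.1 then gives all three parts. ∎

### C. Proof of Proposition V.1

We first find a positive definite $\Sigma$ near $I$ for which the spectra of $D$ and $\Sigma D$ are far apart. We then choose $X$ so that the usual attenuation bias of least squares turns $D$ into a multiple of $\Sigma D$.

*Step 1: Locations.* Let $K$ be the $S\times S$ matrix with $K_{kl}=1/(l-k)$ for $l>k$ and zeros elsewhere. Then $\|K-K^\top\|\le\pi$, because $K-K^\top$ is a Toeplitz matrix with symbol $\mathrm j(\pi-\theta)$, $0<\theta<2\pi$. Put $H=(K+K^\top)/2$. Testing on the constant vector gives

$$h:=\|H\|\ge\frac1S\sum_{d=1}^{S-1}\frac{S-d}d\ge\ln S-1.$$

The matrix $Q=e^{\mathrm jK/h}$ is triangular, and all its eigenvalues equal $1$. For skew-Hermitian $B$ and arbitrary $F$, iterating Duhamel's formula gives $\|e^{B+F}-e^B\|\le e^{\|F\|}-1$. Hence, for large $S$,

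$$\|Q-e^{\mathrm jH/h}\|\le\xi:=e^{\pi/(2h)}-1\lesssim\frac1{\ln S}.$$

Write $Q=\Sigma O$ with $\Sigma$ positive definite and $O$ unitary. The singular values of $Q$ are within $\xi$ of $1$, so

$$\|\Sigma-I\|\le\xi,\qquad\|O-e^{\mathrm jH/h}\|\le2\xi.$$

Both $O$ and $e^{\mathrm jH/h}$ are normal, so every eigenvalue of either is within $2\xi$ of an eigenvalue of the other. Since $\|H/h\|=1$, for large $S$ the eigenvalues of $O$ are $e^{\mathrm j\alpha_k}$ with $0.9<\max_k|\alpha_k|<1.1$.

Conjugate $\Sigma$ and $O$ by a common unitary matrix so that $O$ is diagonal. Set $\tau_k=\frac12-\frac{\alpha_k}\pi\in(0,1)$. Then $D=-\mathrm jO$, and every eigenvalue of $\Sigma D$ equals $-\mathrm j$, which (1) maps to $1/2$. After a sufficiently small change of the $\tau_k$, with $\Sigma$ fixed, the following hold:

* The $\tau_k$ are distinct points of $(0,1)$.
* Some $\tau_k$ satisfies $|\tau_k-1/2|>0.28$.
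* Formula (1) maps every eigenvalue of $\Sigma D$ to within $0.01$ of $1/2$.

*Step 2: Amplitudes.* Take $S$ so large that $\xi\le1/5$. The eigenvalues of $(1+3\xi)\Sigma^{-1}-I$ then lie in $[\xi,5\xi]$. Define the positive definite matrix

$$X=\big((1+3\xi)\Sigma^{-1}-I\big)^{-1/2}.$$

It satisfies $\kappa(R_X)\le5$ and $\nu^2=\|X^{-2}\|\le5\xi$.

*Step 3: The output of ESPRIT.* Keep $S$, $\mathcal T$, and $X$ fixed, and let $M\to\infty$. In probability,

$$\frac{\Phi_1^{\mathsf H}\Phi_1}M\to I,\qquad\frac{Z_1^{\mathsf H}Z_1}M\to I,\qquad\frac{Z_1^{\mathsf H}Z_2}M\to0,\qquad\frac{\Phi_1^{\mathsf H}Z_i}M\to0\quad(i=1,2).$$

Indeed, each entry has variance $O(1/M)$. The means have the stated limits because the locations are distinct modulo $1$ and $\Omega_1\cap\Omega_2=\emptyset$.

Put $\check A=\widehat YX^{-1}=\Phi+ZX^{-1}$. The limits above give

$$\frac{\check A_1^{\mathsf H}\check A_1}M\to I+X^{-2}=(1+3\xi)\Sigma^{-1},\qquad \frac{\check A_1^{\mathsf H}\check A_2}M\to D.$$

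Thus $\check A_1$ has rank $S$ with probability tending to one, and

$$\check A_1^\dagger\check A_2\to\frac{\Sigma D}{1+3\xi}\qquad\text{in probability}.$$

Since $\widehat Y$ has only $S$ columns, $\widehat U$ and $\check A$ have the same column space on that event. As in (8), $\widehat U_1^\dagger\widehat U_2$ is then similar to $\check A_1^\dagger\check A_2$. By continuity of eigenvalues, all estimates lie within $0.02$ of $1/2$ with probability tending to one. One true location is then more than $1/4$ away from every estimate. ∎
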